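\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{basic}{Basic Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\vp}{v^{\rm p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QED}{\hfill{\it Q.E.D.}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{\bf How Many Audiences Does\\ LQG Information Design Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies linear-quadratic-Gaussian information design when the designer must divide the agents into $k$ audiences, each of which observes a common signal. We ask how large $k$ must be to secure a $1-\varepsilon$ share of the welfare gain that optimal private signals deliver over no disclosure. For network games with an $m$-dimensional state and condition number at most three, and for small $\varepsilon$, the worst-case answer is $(1/\varepsilon)^{\Theta(m+1/\varepsilon)}$. The upper bound is independent of the number of agents and has an additive version for every quadratic objective. The main lower bound uses a scalar common state and vertex-transitive networks with $n$ agents and chromatic number three, in which $n^{0.99}$ audiences still lose a share of order $\log\log n/\log n$. Thus the link between optimal disclosure and graph coloring found by Miyashita and Ui cannot be strengthened into a bound on the number of distinct signals. Coloring does give the right count in another regime. With independent private values and vanishing interaction, the share of the gain over public disclosure that $k$ audiences capture converges to the maximum $k$-cut fraction of the network.
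\end{abstract}

\section{Introduction}

A designer who informs a large population rarely composes a separate message for each member. She sorts the population into a few audiences and addresses each audience as a whole. The theory of information design mostly treats the two extremes of this practice: one audience, which is public disclosure, and one audience per agent, which is private disclosure.

\citet{mu} solve both extremes in linear-quadratic-Gaussian (LQG) environments. Their main application is welfare maximization in a vertex-transitive network with a common state. Under strong strategic substitutes, the designer adds noise that pushes neighbors apart. The optimal amount of noise is governed by the Hoffman bound, a spectral lower bound on the chromatic number. This suggests a stronger statement, which they do not make: perhaps the designer can color the network and send one signal to each color. If so, the private optimum would need only a few distinct signals in any network that needs only a few colors.

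We determine how far the number of distinct signals can be reduced. The designer chooses both the audiences and their signals, and the signals may have any dimension and any distribution. The only restriction is that members of an audience see the same thing.

Our first result is a lower bound. We construct vertex-transitive networks with $n$ agents and chromatic number three in which, for any fixed $\rho>0$, a designer with $n^{1-\rho}$ audiences loses a share $\Omega(\log\log n/\log n)$ of the optimal welfare gain. The state is one-dimensional. The bound holds for every fixed condition number $\kappa>2$ of the game, which under strategic substitutes is the whole range where full disclosure is suboptimal. Reaching a $1-\varepsilon$ share can therefore take $(1/\varepsilon)^{\Omega(1/\varepsilon)}$ audiences.

Our second result shows that these networks are the worst case, up to constants. In any LQG environment with an $m$-dimensional state and bounded condition number, $(1/\varepsilon)^{O(m+1/\varepsilon)}$ audiences suffice, however many agents there are. The error is relative for network welfare and additive for general objectives. A second example shows that the dependence on $m$ is also necessary.

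Our third result identifies a setting in which coloring is the right description. Suppose that the agents have independent personal states and that the interaction tends to zero. Then the share of the gain over public disclosure that $k$ audiences can capture tends to the largest fraction of edges that a $k$-partition can cut. In this limit, the chromatic number is exactly the number of audiences needed to capture the whole gain.

The first two results rest on the fact that the designer's loss is a squared distance from the linear optimality condition of \citet{mu}. In a transitive network with a common state, a small loss forces the agents' posterior means, viewed as points on a sphere of random variables, to form nearly an affine image of the network's least eigenspace. In our networks, such an image can lie near a sphere only if it preserves almost all directions. It then cannot be covered by a few small balls.

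\medskip
{\it Related literature.}
The closest work is \citet{mu}, which builds on \citet{bm}. We use its model and its optimality condition. Its Online Appendix~D, which follows \citet{tamura}, treats a single audience. \citet{sy} study targeted disclosure, a policy with two audiences, in symmetric games with common values.

\citet{btxz} and \citet{gp} study general constraints on who observes whose signals. \citet{btxz} rank communication structures over all payoffs and priors, and show that $\Theta(\log n)$ overlapping channels are necessary and sufficient to replicate private persuasion exactly. We ask instead how much value is lost in LQG games, and obtain bounds that do not depend on $n$. Section~\ref{sec_disc} translates these bounds to channels. \citet{at} and \citet{ghhs} limit the number of signal realizations, which we leave unrestricted.

The rounding in our upper bound, a random projection followed by a net, comes from \citet{rs}. \citet{bov} show that imposing rank $r$ in the positive semidefinite Grothendieck problem costs a share $\Theta(1/r)$ in the worst case. Two further issues arise here. Rounded recommendations are not obedient, so we must control the new equilibrium without any bound on the individual Lagrange multipliers. Also, a rank bound does not give our lower bound, which counts distinct signals of unrestricted dimension.

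\medskip
{\it Organization.}
Section~\ref{sec_ex} compares two small networks. Section~\ref{sec_model} sets up the model, and Section~\ref{sec_main} states the matching bounds. Section~\ref{sec_net} examines the role of the chromatic number. Section~\ref{sec_disc} discusses extensions and limitations. Proofs are in the Appendix.

\section{Leading example}\label{sec_ex}

Five agents are linked by an undirected network $G=[g_{ij}]$. Agent $i$ chooses $a_i\in\R$ and earns
\[
\Bigl(\theta+\beta\sum_j g_{ij}a_j\Bigr)a_i-\frac{a_i^2}{2},
\]
where $\theta$ is standard normal and $\beta=-1/5$. The designer maximizes the sum of payoffs. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $I-\beta G$. It equals $2.25$ in the complete network and about $2.07$ in the cycle.

In both networks, an optimal policy sends agent $i$ the signal
\[
\theta+\sqrt{\kappa-2}\;\nu_i\cdot\xi .
\]
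Here $\xi$ is standard Gaussian noise, and the $\nu_i$ are unit vectors with $\sum_jg_{ij}\nu_j=\mu\nu_i$, where $\mu$ is the least eigenvalue of $G$. Agents with the same $\nu_i$ can share an audience.

In the complete network, the condition is $\sum_i\nu_i=0$. We can give $(1,0)$ to one agent and each of $(-1/4,\pm\sqrt{15}/4)$ to two agents. Three audiences suffice, although five colors are needed. In the cycle, the condition places the $\nu_i$ at the successive corners of a pentagram. Five audiences are used, although three colors suffice. Proposition~\ref{prop_exact} shows that no optimal policy for the cycle, Gaussian or not, uses fewer.

\section{Model}\label{sec_model}

For square-integrable random vectors or variables, let $\ip{x}{y}=\E[x^\top y]$ and $\|x\|^2=\ip{x}{x}$. The Euclidean norm of a deterministic vector is $|x|$. For a matrix $M$, we write $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm, and $M^+$ for the pseudoinverse.

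\subsection{Setup}

There are $n$ agents and a state $\theta\in\R^m$. Agent $i$ and the designer have the payoffs
\[
\Bigl((R\theta)_i-\sum_{j\ne i}q_{ij}a_j\Bigr)a_i-\frac{q_{ii}a_i^2}{2}
\qquad\text{and}\qquad a^\top Va+a^\top W\theta,
\]
where $Q=[q_{ij}]$ and $V=V^\top$ are $n\times n$, and $R$ and $W$ are $n\times m$. We call $(R\theta)_i$ the \emph{personal state} of agent $i$.

\begin{basic}
The state is distributed as $N(0,I_m)$, no row of $R$ is zero, and the least eigenvalue $q$ of $(Q+Q^\top)/2$ is positive.
\end{basic}

Any Gaussian state can be standardized by changing $R$ and $W$, and its mean only adds a constant to the designer's value. The \emph{condition number} of the game is $\kappa=\|Q\|/q\ge1$.

An information structure $\pi$ is a joint distribution of $\theta$ and signals $\eta_1,\dots,\eta_n$. Write $P_i=\E[\,\cdot\mid\eta_i]$ and $Px=(P_ix_i)_i$, so that $P$ is an orthogonal projection. A square-integrable action profile $\sigma$ is an equilibrium if and only if
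\begin{equation}\label{eq}
P\sigma=\sigma\quad\text{and}\quad Pe=0,\qquad\text{where}\quad e=R\theta-Q\sigma .
\end{equation}
There is exactly one equilibrium \citep[Lemma~1]{mu}. It satisfies $\ip{\sigma_i}{e_i}=0$ for each $i$. Hence $q\|\sigma\|^2\le\ip{\sigma}{R\theta}$, and
\begin{equation}\label{apriori}
\|\sigma\|\le\|R\|_F/q .
\end{equation}
The value of $\pi$ is $v(\pi)=\ip{\sigma}{V\sigma+W\theta}$. No disclosure has value zero.

A \emph{network environment} has $Q=I-\beta G$, $V=I$ and $W=O$, where $G$ is the adjacency matrix of an undirected, unweighted graph. Then $v(\pi)=\|\sigma\|^2$ is twice the gain in utilitarian welfare over no disclosure. The environment has \emph{common values} if $m=1$ and $R=\1$. The network is \emph{transitive} if its automorphisms can take any agent to any other.

\subsection{Audiences}

\begin{definition}
An information structure \emph{has $k$ audiences} if the agents can be partitioned into at most $k$ fixed sets such that $\eta_i=\eta_j$ whenever $i$ and $j$ are in the same set. Let $v_k$ be the supremum of $v(\pi)$ over such structures.
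\end{definition}

Thus $v_1$ is the public optimum, and $\vp\equiv v_n$ is the unrestricted optimum.

\begin{lemma}\label{lem_attain}
The supremum $v_k$ is attained.
\end{lemma}

For a diagonal matrix $\Lambda$, put
\[
A=\frac{\Lambda Q+Q^\top\Lambda}{2}-V,\qquad B=\frac{\Lambda R+W}{2}.
\]
We call $\Lambda$ a \emph{certificate} if $A\succeq O$ and some information structure has an equilibrium $\sigma^*$, jointly Gaussian with $\theta$, such that $A\sigma^*=B\theta$. A certificate exists by Proposition~1 and Theorem~3 of \citet{mu}.\footnote{This uses attainment in the dual of their semidefinite program, which the assumption on $R$ guarantees. For small $t>0$, add to $tR\theta$ independent noises with variances $(tRR^\top-t^2QRR^\top)_{ii}/q_{ii}>0$. The resulting action-state covariance matrix is feasible and positive definite, so Slater's condition holds.} Completing the square turns this optimality condition into a formula for the loss.

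\begin{lemma}\label{lem_loss}
Let $\Lambda$ be a certificate. Then $\sigma^*$ attains $\vp$. Moreover, if $\sigma$ is the equilibrium of any $\pi$, and $\tau$ is any square-integrable random vector with $A\tau=B\theta$, then
\[
\vp-v(\pi)=\ip{\sigma-\tau}{A(\sigma-\tau)} .
\]
\end{lemma}

\section{Main results}\label{sec_main}

Consider a transitive network with degree $d\ge1$ and least eigenvalue $\mu$. As $\beta$ falls from $0$ to $1/\mu$, the condition number $\kappa=(1-\beta d)/(1-\beta\mu)$ rises from $1$ to $\infty$. With common values, full disclosure is suboptimal in this range exactly when $\kappa>2$ \citep[Proposition~13]{mu}. Our lower bound covers every such $\kappa$.

\begin{theorem}\label{thm_lower}
There is an explicit sequence of connected transitive networks with chromatic number three and $n\to\infty$ that has the following property. Fix $\kappa>2$ and $\rho\in(0,1)$. Take common values, and choose $\beta<0$ so that the condition number is $\kappa$. Then there is $c=c(\kappa,\rho)>0$ such that all large networks in the sequence satisfy
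\[
v_k\le\Bigl(1-c\,\frac{\log\log n}{\log n}\Bigr)\vp
\qquad\text{for every } k\le n^{1-\rho}.
\]
\end{theorem}

The next result goes in the opposite direction. It requires no symmetry, sparsity, or sign restriction.

\begin{theorem}\label{thm_upper}
Let $\alpha\in(0,1]$ and $k\ge1+(3/\alpha)^{m+3+2/\alpha^2}$. In every environment,
\[
\vp-v_k\le25\kappa^2\alpha^2\bigl(3\|V\|s^2+\|W\|_F\,s\bigr),
\qquad\text{where}\quad s=\|R\|_F/q .
\]
If $V=I$ and $W=O$, then $v_k\ge(1-50\kappa^2\alpha^2)\vp$. Scalar Gaussian signals achieve both bounds.
\end{theorem}

For $m=1$ and large $k$, we may take $\alpha^2=2\log\log k/\log k$. The relative welfare loss is then at most $100\kappa^2\log\log k/\log k$. In the networks of Theorem~\ref{thm_lower}, therefore, $n^{0.01}$ audiences and $n^{0.99}$ audiences incur the same loss up to a constant factor.

The exponent in Theorem~\ref{thm_upper} has two parts. The term $1/\alpha^2$ counts dimensions of noise, and Theorem~\ref{thm_lower} shows that it is needed. The term $m$ counts dimensions of the state. It is needed even when the agents interact only in pairs.

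\begin{proposition}\label{prop_dim}
There is an absolute constant $c>0$ with the following property. For every $m\ge2$ and $k\ge1$, some network environment in which $G$ is a perfect matching, $\beta=-1/2$ (so $\kappa=3$), and the state has dimension $m$ satisfies
\[
v_k\le\bigl(1-c\,(2k)^{-4/m}\bigr)\vp .
\]
\end{proposition}

Let $K(\varepsilon,m)$ be the least $k$ such that $v_k\ge(1-\varepsilon)\vp$ in every network environment with $\kappa\le3$ and a state of dimension at most $m$.

\begin{corollary}\label{cor_rate}
There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $m\ge1$ and $0<\varepsilon\le\varepsilon_0$,
\[
(1/\varepsilon)^{c(m+1/\varepsilon)}\le K(\varepsilon,m)\le(1/\varepsilon)^{C(m+1/\varepsilon)} .
\]
\end{corollary}

\section{Applications to network games}\label{sec_net}

\subsection{Common values}\label{sec_common}

Throughout this subsection, $G$ is transitive with degree $d\ge1$, values are common, $\beta<0$, and $\kappa>2$. Let $\calE\subseteq\R^n$ be the eigenspace of the least eigenvalue $\mu$ of $G$. Let $\mu'$ be the next distinct eigenvalue, and put
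\[
\Delta=\frac{\mu'-\mu}{d},\qquad a=\frac{3-\kappa}{\kappa-1}\in(-1,1).
\]

The first part of the next lemma writes out the optimum of \citet[Proposition~13]{mu}. The second part describes all nearly optimal information structures.

\begin{lemma}\label{lem_sphere}\leavevmode
\begin{enumerate}
\item[\rm i).] There are Euclidean unit vectors $\nu_1,\dots,\nu_n$ with $\sum_jg_{ij}\nu_j=\mu\nu_i$ for all $i$. For any such vectors, the signals $\eta_i=\theta+\sqrt{\kappa-2}\,\nu_i\cdot\xi$ are optimal, where $\xi$ is standard Gaussian and independent of $\theta$.
\item[\rm ii).] Let $\pi$ have value $(1-\varepsilon)\vp$, and put $u_i=2\E[\theta\mid\eta_i]-\theta$. Then $\|u_i\|=1$ for all $i$, and some random vector $f$ with values in $\calE$ satisfies
\[
\frac1n\sum_i\|u_i-a\theta-f_i\|^2\le\frac{32\,\varepsilon}{\Delta}.
\]
\end{enumerate}
\end{lemma}

Members of an audience may choose different actions, but they have the same $u_i$. Part ii) thus turns a bound on audiences into a bound on the number of distinct points of a configuration on a sphere. This is the route to Theorem~\ref{thm_lower}. It also extends the leading example to all sizes. Write $\chi(G)$ for the chromatic number.

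\begin{proposition}\label{prop_exact}
Under the assumptions of this subsection, the following hold.
\begin{enumerate}
\item[\rm i).] If $\chi(G)$ equals the Hoffman bound $1-d/\mu$, then $v_{\chi(G)}=\vp$. In particular, $v_2=\vp$ if $G$ is bipartite.
\item[\rm ii).] If $G$ is complete, then $v_3=\vp$.
\item[\rm iii).] If $G$ is a cycle of odd length $n\ge5$, then $v_{n-1}<\vp$.
\end{enumerate}
\end{proposition}

Among transitive networks with common values, the break comes between two and three colors. With two colors, two audiences are exactly optimal. With three colors, the problem can already be as hard as Theorem~\ref{thm_upper} allows.

\subsection{Private values}

Now let $m=n$ and let $R$ be invertible, so that the personal states $\hat\theta=R\theta$ have a nonsingular variance. The network is arbitrary. Given a partition of the agents, let $C(i)$ be the set that contains $i$.

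\begin{theorem}\label{thm_cut}
Fix $G\neq O$ and an invertible $R$ in a network environment. As $\beta\to0$,
\[
v_k-v_1=\beta^2\max\sum_i\Var\bigl[(G\hat\theta)_i\,\big|\,(\hat\theta_j)_{j\in C(i)}\bigr]+O(|\beta|^3),
\]
where the maximum is over partitions into at most $k$ sets. If $R=I$, then
\[
\lim_{\beta\to0}\frac{v_k-v_1}{\vp-v_1}
=\frac{\text{\rm maximum number of edges cut by such a partition}}{\text{\rm number of edges}} .
\]
This limit equals one if and only if $k\ge\chi(G)$.
\end{theorem}

The designer gains by tilting each agent's recommendation toward the personal states of her neighbors. The tilt works only if the agent cannot undo it. Under weak interaction, a recommendation nearly reveals the personal state of its addressee, so an agent nearly learns the personal states of her whole audience. With independent states, exactly the edges between audiences remain useful.

\section{Discussion}\label{sec_disc}

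{\it Overlapping channels.}
Suppose that each agent observes a fixed subset of $b$ channels, as in \citet{btxz}. There are then at most $2^b$ audiences. Conversely, their secret-sharing idea simulates $k$ audiences with $O(\log k)$ channels. Give the audiences distinct subsets of size $\lfloor b/2\rfloor$. Encode each audience's signal in $\R/\Z$, and split it into random additive shares, one for each of its channels. Every other audience misses a share, so the shares it sees are independent noise. By Corollary~\ref{cor_rate}, the worst-case number of channels for the same class of environments is $\Theta((m+1/\varepsilon)\log(1/\varepsilon))$.

\medskip
{\it Limitations.}
The bounds match only up to constants in the exponent, and we have not determined the best dependence on $\kappa$. Theorem~\ref{thm_lower} is asymptotic, and its networks are very large. The audiences are also fixed and known. Publicly randomizing the partition cannot help the designer, but our lower bounds do not cover a designer who redraws it in secret.

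\appendix
\setcounter{lemma}{0}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proofs}

We use two standard facts. First, for $\alpha\le1$, the unit sphere and the unit ball of $\R^b$ each have an $\alpha$-net of at most $(3/\alpha)^b$ points \citep[Corollary~4.2.13]{vershynin}. Second, a polynomial $\Psi$ of degree at most two in independent uniform signs satisfies $\E\Psi^4\le81(\E\Psi^2)^2$. This is Bonami's lemma \citep[Chapter~9]{odonnell}. By H\"older's inequality, it implies
\begin{equation}\label{bonami}
\E\Psi^2\le81(\E|\Psi|)^2 .
\end{equation}

\subsection*{Proof of Lemma~\ref{lem_attain}}

Fix one of the finitely many partitions. By \eqref{eq}, every equilibrium has mean zero and satisfies $\ip{\sigma_j}{e_i}=0$ whenever $i$ and $j$ share an audience, including when $i=j$. These are linear restrictions on the covariance matrix of $(\sigma,\theta)$. The positive semidefinite matrices that satisfy them and have state block $I_m$ form a closed set, which is bounded by the argument for \eqref{apriori}.

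Given a matrix in this set, let $(\sigma,\theta)$ be centered Gaussian with that covariance, and send $(\sigma_j)_{j\in C}$ to each audience $C$. Then $e_i$ is independent of $\eta_i$, so \eqref{eq} holds. The designer therefore maximizes a linear function over a compact set. \QED

\subsection*{Proof of Lemma~\ref{lem_loss}}

Since $\ip{\Lambda\sigma}{e}=0$,
\[
v(\pi)=\ip{\sigma}{V\sigma+W\theta}+\ip{\Lambda\sigma}{e}
=2\ip{\sigma}{B\theta}-\ip{\sigma}{A\sigma}
=\ip{\tau}{A\tau}-\ip{\sigma-\tau}{A(\sigma-\tau)} .
\]
The term $\ip{\tau}{A\tau}=\ip{A\tau}{A^+A\tau}=\tr(B^\top A^+B)$ does not depend on $\tau$. The choice $\tau=A^+B\theta$ is always available, because $B\theta=A\sigma^*$ lies in the range of $A$. Thus $\tr(B^\top A^+B)$ bounds every value, and $\sigma=\tau=\sigma^*$ attains it. \QED

\subsection*{Proof of Lemma~\ref{lem_sphere}}

i). The orthogonal projection onto $\calE$ commutes with the automorphisms of $G$, so its rows have a common nonzero length. The normalized rows are suitable vectors $\nu_i$.

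Take any suitable vectors. Let $y=1/(2q(\kappa-1))$ and $\sigma^*_i=y\eta_i$. The matrix $Q$ acts as $\kappa q$ on $\1$ and as $q$ on $\calE$. Hence $e^*=\theta\1-Q\sigma^*$ satisfies
\[
e^*_i=qy\bigl((\kappa-2)\theta-\sqrt{\kappa-2}\,\nu_i\cdot\xi\bigr).
\]
This is uncorrelated with $\eta_i$ and so independent of it. Thus $\sigma^*$ is the equilibrium. For $\Lambda=I/q$, we have $A=Q/q-I\succeq O$, $B=\1/(2q)$, and $A\sigma^*=A(y\theta\1)=B\theta$. So $\Lambda$ is a certificate, and
\[
\vp=ny^2(\kappa-1)=\frac{n}{4q^2(\kappa-1)} .
\]

ii). The reflection $2P_i-I$ is an isometry, so $\|u_i\|=1$. Write $\sigma=y\theta\1+f^0+w$, where $f^0$ takes values in $\calE$ and $w$ in $\calE^\perp$. The least positive eigenvalue of $A$ is $(\kappa-1)(\mu'-\mu)/(d-\mu)\ge(\kappa-1)\Delta/2$. Lemma~\ref{lem_loss} with $\tau=y\theta\1$ gives $\varepsilon\vp=\ip{w}{Aw}$, and hence
\[
\|w\|^2\le\frac{\varepsilon n}{2q^2(\kappa-1)^2\Delta}.
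\]
Next, $Q=q(I+A)$ gives $e=\theta\1/2-q\sigma-qAw$. Applying $P$ and using \eqref{eq}, we get $2P(\theta\1)=4q\sigma+4qPAw$. Since $4qy-1=a$,
\[
u=a\theta\1+4qf^0+4q(w+PAw).
\]
Put $f=4qf^0$. As $\|A\|=\kappa-1$ and $\kappa>2$,
\[
\|u-a\theta\1-f\|^2\le16q^2\kappa^2\|w\|^2\le\frac{8\kappa^2\varepsilon n}{(\kappa-1)^2\Delta}\le\frac{32\varepsilon n}{\Delta}.
\]
\QED

\subsection*{Proof of Theorem~\ref{thm_lower}}

{\it The networks.}
Let $D$ be a large integer. A \emph{point} is a one-dimensional subspace of $\mathbb{F}_5^D$, and a \emph{block} is the set of points outside a hyperplane. There are $N=(5^D-1)/4$ points and $N$ blocks. Put $\ell=5^{D-1}$. Each block has $\ell$ points, and each point lies in $\ell$ blocks. Two distinct blocks share $4\ell/5$ points, and two distinct points share $4\ell/5$ blocks. Note that
\[
\frac{\ell-1}{N-1}=\frac45,\qquad p\equiv\frac{\ell}{N}\in\Bigl(\frac45,1\Bigr).
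\]
Let $L=8\lceil N^{1/4}\rceil$ and $J=\{3L/8,\dots,5L/8\}\subseteq\Z_L$, so that $J=-J$.

An agent is a triple $(S,z,x)$, where $S$ is a block, $z\in\Z_L^S$, and $x\in\Z_3$. Two agents $(S,z,x)$ and $(S',z',x')$ are linked if
\[
S\ne S',\qquad x\ne x',\qquad\text{and}\qquad z_t-z'_t\in J\ \text{ for all } t\in S\cap S' .
\]
There are $n=3NL^\ell$ agents, so
\begin{equation}\label{logn}
\log n=\bigl(\tfrac15+o(1)\bigr)N\log N .
\end{equation}
The links are preserved by invertible linear maps of $\mathbb{F}_5^D$, by adding to $z$ the restriction of a fixed element of $\Z_L^N$, and by shifting $x$. Hence the network is transitive.

For an agent $i=(S,z,x)$, define $\varphi(i)\in\R^{2N}$ by its two-dimensional components
\[
\varphi_t(i)=\sqrt{2/p}\,\bigl(\cos(2\pi z_t/L),\ \sin(2\pi z_t/L)\bigr)\ \text{ if } t\in S,
\qquad \varphi_t(i)=0\ \text{ otherwise}.
\]
Then $|\varphi(i)|^2=2N$. For a uniformly random agent, $\varphi$ has mean zero and variance $I_{2N}$.

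\begin{lemma}\label{lem_spec}
For large $D$, the network is connected and has chromatic number three. The space $\calE$ is spanned by the $2N$ coordinates of $\varphi$, and $\Delta\ge1/20$.
\end{lemma}

\begin{proof}
For an integer $h$ with $1\le|h|\le L/2$, the average of $e^{2\pi\mathrm{i}hj/L}$ over $j\in J$ is
\[
\gamma(h)=(-1)^h\frac{\sin(\pi h|J|/L)}{|J|\sin(\pi h/L)},\qquad |J|=L/4+1 .
\]
As $L\to\infty$, $\gamma(\pm1)\to-2\sqrt2/\pi<-0.9$. For $|h|\ge2$, we have $|\gamma(h)|\le4/(L\sin(2\pi/L))\to2/\pi$. So for large $L$, $\gamma(\pm1)\le-7/8$, and $|\gamma(h)|\le3/4$ for $|h|\ge2$.

The matrix $G/d$ is the tensor product of the random walk on a triangle, with eigenvalues $1,-1/2,-1/2$, and a walk on the pairs $(S,z)$. Since all intersections of distinct blocks have the same size, the latter walk chooses $S'\ne S$ uniformly. It then chooses the $z'_t$ independently, uniformly in $z_t+J$ for $t\in S\cap S'$ and uniformly in $\Z_L$ for $t\in S'\setminus S$.

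For $h\in\Z_L^N$ with support $T$, consider the functions $F(S)e^{2\pi\mathrm{i}h\cdot z/L}$, where $F$ vanishes outside the $b_T$ blocks that contain $T$. These spaces decompose the space of all functions of $(S,z)$. The walk maps such a function to one that vanishes when $T\not\subseteq S$, since some $z'_t$ with $h_t\ne0$ is then uniform. On the blocks that contain $T$, it acts on $F$ by the matrix
\[
\frac{\gamma_h}{N-1}(\1\1^\top-I),\qquad\text{where}\quad\gamma_h=\prod_{t\in T}\gamma(h_t).
\]
When $b_T\geq1$, the constant $F$ has eigenvalue $\gamma_h(b_T-1)/(N-1)$, and all other eigenvalues are at most $1/(N-1)$ in absolute value. The eigenvalue of the constant $F$ is
\begin{itemize}
\item $1$, if $T$ is empty;
\item $4\gamma(1)/5\in[-0.8,-0.7]$, if $T=\{t\}$ and $h_t=\pm1$;
\item at most $0.6$ in absolute value, if $T=\{t\}$ and $h_t\ne\pm1$;
\item at most $(4\ell/5-1)/(N-1)\le0.64$ in absolute value, if $|T|\ge2$.
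\end{itemize}
Multiplying any eigenvalue by $-1/2$ gives a number in $[-1/2,1/2]$. So the second case yields the least eigenspace of $G$, and $\Delta\ge0.06$. The eigenvalue $1$ of $G/d$ is simple, so the network is connected. It is not bipartite because $\mu>-d$, and $x$ is a proper three-coloring.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{lem_count}
Fix $a\in(-1,1)$ and $\rho\in(0,1)$. There is $c_0>0$ such that the following holds for all large $D$. Let $u_1,\dots,u_n$ be unit vectors in a real Hilbert space $H$. Let $F_i=u^0+M\varphi(i)$, where $\|u^0\|=|a|$ and $M:\R^{2N}\to H$ is linear. If
\[
\frac1n\sum_i\|u_i-F_i\|^2\le\frac{c_0}{N},
\]
then the $u_i$ take more than $n^{1-\rho}$ distinct values.
\end{lemma}

\begin{proof}
In this proof, expectations are over a uniformly random agent. Put $\psi=c_0/N$, $\Sigma=M^*M$, and $\bar s=\tr\Sigma/(2N)$. We have $\E(\|F\|-1)^2\le\psi$ and $\E\|F\|^2=a^2+\tr\Sigma$. So for large $D$,
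\begin{equation}\label{trace}
\tr\Sigma\le2\qquad\text{and}\qquad\bar s\ge\frac{1-a^2}{4N}.
\end{equation}

{\it Step 1: $\|F\|^2$ is close to one in mean square.}
Write $M\varphi=\sum_tw_t$, where $w_t$ is the image of the component $\varphi_t$. Adding $L/2$ to $z_t$ changes the sign of $w_t$. Hence $F$ has the same distribution as $\tilde F=u^0+\sum_t\xi_tw_t$, where the $\xi_t$ are uniform signs, independent of each other and of the agent.

Fix the agent. Then $\Psi=\|\tilde F\|^2-1$ is a polynomial of degree at most two in $\xi$, and
\[
\E_\xi\|\tilde F\|^2=a^2+\sum_t\|w_t\|^2\le1+\frac2p\tr\Sigma\le6 .
\]
By \eqref{bonami} and the Cauchy--Schwarz inequality,
\[
\E_\xi\Psi^2\le81\,\E_\xi(\|\tilde F\|+1)^2\;\E_\xi(\|\tilde F\|-1)^2\le81\cdot14\;\E_\xi(\|\tilde F\|-1)^2 .
\]
Averaging over agents gives $\E\Psi^2\le1134\,\psi$.

{\it Step 2: $\Sigma$ is close to a multiple of the identity.}
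Distinct monomials in $\xi$ are orthogonal. Keeping the constant and quadratic terms of $\Psi$, we obtain
\begin{equation}\label{parseval}
\E\Psi^2\ge\Var\Bigl[\sum_t\|w_t\|^2\Bigr]+2\sum_{t\ne t'}\E\ip{w_t}{w_{t'}}^2 .
\end{equation}
Let $\Sigma_{tt'}$ denote the $2\times2$ blocks of $\Sigma$. Two distinct points both lie in $S$ with probability $4p/5$, and their phases are then independent. Thus
\[
\E\ip{w_t}{w_{t'}}^2=\frac{4}{5p}\|\Sigma_{tt'}\|_F^2 .
\]
Write $\Sigma_{tt}=s_tI_2+\Sigma^\circ_t$ with $\tr\Sigma^\circ_t=0$, so that the $s_t$ average to $\bar s$. Given $S$, the variables $\|w_t\|^2$ for $t\in S$ are independent, with means $2s_t/p$ and variances $\|\Sigma^\circ_t\|_F^2/p^2$. Since $|S|$ is constant,
\[
\Var\Bigl[\sum_{t\in S}s_t\Bigr]=\E\Bigl(\sum_{t\in S}(s_t-\bar s)\Bigr)^2=\Bigl(p-\frac{4p}5\Bigr)\sum_t(s_t-\bar s)^2 .
\]
The law of total variance now gives
\[
\Var\Bigl[\sum_t\|w_t\|^2\Bigr]=\frac1p\sum_t\|\Sigma^\circ_t\|_F^2+\frac{4}{5p}\sum_t(s_t-\bar s)^2 .
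\]
On the other hand,
\[
\|\Sigma-\bar sI\|_F^2=\sum_t\|\Sigma^\circ_t\|_F^2+2\sum_t(s_t-\bar s)^2+\sum_{t\ne t'}\|\Sigma_{tt'}\|_F^2 .
\]
So the right side of \eqref{parseval} is at least $\frac25\|\Sigma-\bar sI\|_F^2$. By Step~1, $\|\Sigma-\bar sI\|_F^2\le3000\,\psi$.

Let $\Pi$ project onto the span of the eigenvectors of $\Sigma$ with eigenvalues below $\bar s/2$, and let $b$ be its rank. Then $b\le12000\,\psi/\bar s^2$. By \eqref{trace}, we can choose $c_0$, depending only on $a$ and $\rho$, so that
\begin{equation}\label{choice}
b\le\rho N/10\qquad\text{and}\qquad16\psi/\bar s\le1 .
\end{equation}

{\it Step 3: counting.}
Call agent $i$ \emph{good} if $\|u_i-F_i\|^2\le2\psi$. At least $n/2$ agents are good. If $i$ and $j$ are good and $u_i=u_j$, then $\|M(\varphi(i)-\varphi(j))\|^2\le8\psi$. By \eqref{choice}, this implies
\[
|(I-\Pi)(\varphi(i)-\varphi(j))|^2\le1 .
\]
The vectors $\Pi\varphi(i)$ lie in a $b$-dimensional ball of radius $\sqrt{2N}$. Cover it by at most $(18N)^{b/2}$ unit balls, and assign each vector to a ball that contains it. Sort the good agents into classes according to this ball, the value $u_i$, the block $S$, and the color $x$.

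Two agents in one class satisfy $|\varphi(i)-\varphi(j)|^2\le5$. Each point $t$ at which their phases differ contributes at least $2(2\sin(\pi/L))^2\ge32/L^2$ to this distance. So their phases differ at fewer than $L^2$ points, and a class has at most $(\ell L)^{L^2}$ members. If the $u_i$ take $k$ values, it follows that
\[
n/2\le k\cdot3N\cdot(18N)^{b/2}\cdot(\ell L)^{L^2}.
\]
Since $L^2=O(\sqrt N)$, \eqref{logn} and \eqref{choice} give $\log k\ge(1-\rho/4-o(1))\log n$.
\end{proof}

To finish, let $\pi$ have at most $n^{1-\rho}$ audiences and value $(1-\varepsilon)\vp$. The unit vectors $u_i$ of Lemma~\ref{lem_sphere} take at most $n^{1-\rho}$ values in $H=L^2$. By Lemma~\ref{lem_spec}, the random vector $f$ has the form $f_i=M\varphi(i)$, and $32/\Delta\le640$. Lemma~\ref{lem_count}, applied with $u^0=a\theta$, therefore forces
\begin{equation}\label{lossN}
\varepsilon>\frac{c_0}{640N}.
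\end{equation}
By \eqref{logn}, $N=(5+o(1))\log n/\log\log n$. \QED

\subsection*{Proof of Theorem~\ref{thm_upper}}

Take a certificate $\Lambda$ with equilibrium $\sigma^*$, and let $e^*=R\theta-Q\sigma^*$. Let $s$ be any number such that $\|\sigma^*\|\le s$ and $\|R\theta\|\le\|Q\|s$. Then $\|e^*\|\le2\|Q\|s$. By \eqref{apriori}, we may take $s=\|R\|_F/q$. If $V=I$ and $W=O$, we may instead take $s=\sqrt{\vp}$, because full disclosure has value $\|Q^{-1}R\theta\|^2\le\vp$.

{\it Step 1: the multipliers are bounded on average.}
Put $g=2V\sigma^*+W\theta$. The equation $A\sigma^*=B\theta$ reads
\[
Q^\top\Lambda\sigma^*-\Lambda e^*=g .
\]
Take the inner product with $\Lambda\sigma^*$. Since $\ip{\sigma_i^*}{e_i^*}=0$ for each $i$, we have $\ip{\Lambda\sigma^*}{\Lambda e^*}=0$. Hence
\begin{equation}\label{mult}
\|\Lambda\sigma^*\|\le\|g\|/q,\qquad\text{and then}\qquad\|\Lambda e^*\|\le2\kappa\|g\| .
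\end{equation}

{\it Step 2: projecting the noise.}
Write $\sigma^*=Y\theta+F\xi$, with $\xi\sim N(0,I_n)$ independent of $\theta$. Then $AY=B$ and $AF=O$. Let $r=2+\lceil2/\alpha^2\rceil$, and let $\Gamma$ be an $r\times n$ matrix with independent $N(0,1/r)$ entries. For each fixed $\Gamma$, define
\[
\tau=Y\theta+F\Gamma^\top\zeta,\qquad\tilde e=R\theta-Q\tau,
\]
where $\zeta\sim N(0,I_r)$ is independent of $\theta$. Norms and inner products below are taken with $\Gamma$ fixed. We have $A\tau=B\theta$, $\E_\Gamma\|\tau_i\|^2=\|\sigma^*_i\|^2$, and $\E_\Gamma\|\tilde e_i\|^2=\|e^*_i\|^2$.

Let $b_i=|\ip{\tau_i}{\tilde e_i}|/\|\tau_i\|$, with $b_i=0$ if $\tau_i=0$. We claim that
\begin{equation}\label{bi}
\E_\Gamma b_i^2\le\alpha^2\|e_i^*\|^2 .
\end{equation}
Let $f$ and $h$ be the $i$-th rows of $F$ and $-QF$. Since $\ip{\sigma^*_i}{e^*_i}=0$, we have $\ip{\tau_i}{\tilde e_i}=\Gamma f\cdot\Gamma h-f\cdot h$. This vanishes if $f=0$. Otherwise, put $X=|\Gamma f|^2/|f|^2$, and let $h^\circ$ be the component of $h$ orthogonal to $f$. Then
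\[
\ip{\tau_i}{\tilde e_i}=(f\cdot h)(X-1)+\Gamma f\cdot\Gamma h^\circ,\qquad\|\tau_i\|^2\ge|f|^2X .
\]
The vector $\Gamma h^\circ$ is centered and independent of $\Gamma f$. Also, $rX$ is chi-squared with $r$ degrees of freedom, so $\E_\Gamma[(X-1)^2/X]=2/(r-2)$. Therefore
\[
\E_\Gamma b_i^2\le\frac{(f\cdot h)^2}{|f|^2}\cdot\frac2{r-2}+\frac{|h^\circ|^2}{r}\le\frac{2|h|^2}{r-2}.
\]
As $|h|\le\|e_i^*\|$, this proves \eqref{bi}.

{\it Step 3: forming the audiences.}
The linear functions of $(\theta,\zeta)$ form a Euclidean space of dimension $m+r$. Take an $\alpha$-net of its unit sphere with at most $(3/\alpha)^{m+r}$ elements. If $\tau_i\ne0$, let $\eta_i$ be an element of the net within $\alpha$ of $\tau_i/\|\tau_i\|$. Otherwise, let $\eta_i=0$. This structure $\pi$ has $k$ audiences.

Put $o=\tau-P\tau$ and $\omega=P\tilde e$. On linear functions of $(\theta,\zeta)$, the operator $P_i$ is the projection onto the span of $\eta_i$. So $\|o_i\|\le\alpha\|\tau_i\|$ and $\|\omega_i\|\le b_i+\alpha\|\tilde e_i\|$. Hence
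\begin{equation}\label{errors}
\E_\Gamma\|o_i\|^2\le\alpha^2\|\sigma_i^*\|^2,\qquad\E_\Gamma\|\omega_i\|^2\le4\alpha^2\|e_i^*\|^2 .
\end{equation}

{\it Step 4: the new equilibrium.}
Let $\sigma$ be the equilibrium of $\pi$, and put $\delta=\sigma-\tau$. By \eqref{eq}, $\delta=P\delta-o$ and $PQ\delta=\omega$. Any diagonal matrix $D$ commutes with $P$, so
\[
\ip{D\delta}{Q\delta}=\ip{P\delta}{D\omega}-\ip{Do}{Q\delta}\le\|\delta\|\,U_D,
\qquad U_D\equiv\|D\omega\|+\|Q\|\,\|Do\| .
\]
By \eqref{errors}, $(\E_\Gamma U_D^2)^{1/2}\le2\alpha\|De^*\|+\alpha\|Q\|\,\|D\sigma^*\|$.

For $D=I$, we get $q\|\delta\|\le U_I$, and thus $(\E_\Gamma\|\delta\|^2)^{1/2}\le5\alpha\kappa s$. For $D=\Lambda$, \eqref{mult} gives $(\E_\Gamma U_\Lambda^2)^{1/2}\le5\alpha\kappa\|g\|$. By Lemma~\ref{lem_loss},
\[
\E_\Gamma[\vp-v(\pi)]=\E_\Gamma\bigl[\ip{\Lambda\delta}{Q\delta}-\ip{\delta}{V\delta}\bigr]
\le25\alpha^2\kappa^2s\|g\|-\E_\Gamma\ip{\delta}{V\delta}.
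\]
In general, $\|g\|\le2\|V\|s+\|W\|_F$ and $-\E_\Gamma\ip{\delta}{V\delta}\le25\alpha^2\kappa^2\|V\|s^2$. If $V=I$ and $W=O$, then $s\|g\|=2\vp$ for $s=\sqrt{\vp}$, and the last term can be dropped. In either case, some $\Gamma$ does at least as well as the average. \QED

\subsection*{Proof of Proposition~\ref{prop_dim}}

Give each matched pair two orthonormal rows of $R$, to be chosen below. Each pair has the interaction matrix $Q_0$ with diagonal entries $1$ and off-diagonal entries $1/2$.

{\it The unrestricted optimum.}
For $\lambda>2$, the matrix $\lambda Q_0-I$ has the positive eigenvalues $\alpha_1=3\lambda/2-1$ and $\alpha_2=\lambda/2-1$. Put $T=(\lambda/2)(\lambda Q_0-I)^{-1}$ and $T'=I-Q_0T$. Both are symmetric and invariant under swapping the two agents. Their eigenvalues are $\lambda/(2\alpha_j)$ and $(\alpha_j-1)/(2\alpha_j)$, so neither matrix is zero. Both diagonal entries of $TT'$ equal
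\[
\frac\lambda8\sum_{j=1}^2\frac{\alpha_j-1}{\alpha_j^2}.
\]
This tends to $-\infty$ as $\lambda\downarrow2$ and is positive at $\lambda=4$. Fix a root $\lambda\in(2,4)$.

Define $\sigma^*$ by applying $T$ to the personal states of each pair. Then $e^*=R\theta-Q\sigma^*$ is obtained by applying $T'$, and $e^*_i$ is independent of $\sigma^*_i$. So $\sigma^*$ is the equilibrium under $\eta_i=\sigma^*_i$, and $\lambda I$ is a certificate with $A\succeq\alpha_2I$. We can write $\sigma^*_i=c_1x_i\cdot\theta$ and $e^*_i=c_2x'_i\cdot\theta$. Here $c_1,c_2>0$ are absolute constants, and the unit vectors $x_i,x'_i$ are fixed linear combinations of the pair's two rows. In particular, $\vp=nc_1^2$.

{\it The loss.}
Let $\pi$ have $k$ audiences, and put $\delta=\sigma-\sigma^*$. By \eqref{eq}, $\sigma^*-P\sigma^*=P\delta-\delta$ and $Pe^*=PQ\delta$. Lemma~\ref{lem_loss} then gives
\[
\|\sigma^*-P\sigma^*\|^2+\|Pe^*\|^2\le\frac{13}4\|\delta\|^2\le\frac{13}{4\alpha_2}\bigl(\vp-v(\pi)\bigr).
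\]
For each audience $C$, let $H_C$ be the variance of its posterior mean of $\theta$, so that $O\preceq H_C\preceq I$. For an absolute constant $c_3>0$, it follows that
\begin{equation}\label{matchloss}
\frac{\vp-v(\pi)}{\vp}\ge\frac{c_3}{n}\sum_i\min_C\bigl\{x_i^\top(I-H_C)x_i+x_i'^\top H_Cx_i'\bigr\}.
\end{equation}

{\it The rows of $R$.}
Suppose first that a pair's rows form a uniformly random orthonormal pair. Then $x_i$ and $x'_i$ are each uniform on the sphere. Let $\Pi$ be a projection of rank $j\ge m/2$, let $t\in(0,1]$, and let $\zeta\sim N(0,I_m)$. A uniform unit vector $x$ satisfies
\[
\Pr\bigl[|\Pi x|^2\le t\bigr]\le\E\exp\Bigl(\frac{|\zeta|^2}4-\frac{|\Pi\zeta|^2}{4t}\Bigr)\le2^{(m-j)/2}(2t)^{j/2}\le(4t)^{m/4}.
\]
For any fixed $H_C$, one of $H_C$ and $I-H_C$ has at least $m/2$ eigenvalues that are at least $1/2$. So the expression in braces is at most $t/2$ with probability at most $(4t)^{m/4}$. Take $t=(2k)^{-4/m}/4$. By a union bound, the minimum over any $k$ fixed matrices has expectation at least $t/4$.

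This minimum is a bounded Lipschitz function of the pair of rows, uniformly over the matrices $H_C$. Divide the compact set of orthonormal pairs into finitely many small cells, and list a representative of each cell with multiplicity nearly proportional to its measure. With a fine enough approximation, the average over the list is at least $t/8$ for all choices of the $H_C$ at once. Use this list as the rows of $R$, and apply \eqref{matchloss}. \QED

\subsection*{Proof of Corollary~\ref{cor_rate}}

The upper bound is Theorem~\ref{thm_upper} with $\alpha^2=\varepsilon/450$.

For the lower bound, use \eqref{lossN} with $\kappa=3$ and $\rho=1/2$. Choose the largest $D$ with $c_0/(640N)\ge\varepsilon$. Consecutive values of $N$ differ by a factor of at most six, so $N=\Theta(1/\varepsilon)$. For small $\varepsilon$, we obtain $K(\varepsilon,m)>\sqrt n$. By \eqref{logn}, $\log K(\varepsilon,m)=\Omega(\varepsilon^{-1}\log(1/\varepsilon))$, which settles $m=1$. For $m\ge2$, Proposition~\ref{prop_dim} also gives $2K(\varepsilon,m)\ge(c/\varepsilon)^{m/4}$, so $\log K(\varepsilon,m)=\Omega(m\log(1/\varepsilon))$. Averaging the two bounds completes the proof. \QED

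\subsection*{Proof of Proposition~\ref{prop_exact}}

i). Take a proper coloring with $\chi(G)$ colors. Assign to the colors the unit vertices of a centered regular simplex, as in the vector colorings of \citet{kms}. Neighbors then have $\nu_i\cdot\nu_j=-1/(\chi(G)-1)=\mu/d$. So $\sum_{i,j}g_{ij}\nu_i\cdot\nu_j=\mu\sum_i|\nu_i|^2$, which forces every coordinate of $\nu$ into $\calE$. Apply Lemma~\ref{lem_sphere}~i). For bipartite $G$, note that $\mu=-d$.

ii). Here $\calE=\1^\perp$, so we need unit vectors that sum to zero. For even $n$, use $\pm1$ in equal numbers. For odd $n$, use the three directed sides of a triangle with side lengths $1$, $(n-1)/2$ and $(n-1)/2$, taking each direction as many times as its length.

iii). Let $\pi$ be optimal. Put $t=(n-1)/2$ and $\phi=2\pi t/n$. The space $\calE$ is spanned by $(\cos j\phi)_j$ and $(\sin j\phi)_j$. Lemma~\ref{lem_sphere}~ii) gives random variables $X$ and $X'$ with
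\[
u_j=a\theta+X\cos j\phi+X'\sin j\phi .
\]
For $n\ge5$, the frequencies $0,\pm t,\pm2t$ are distinct modulo $n$. Comparing Fourier coefficients in $\|u_j\|^2=1$ yields $\ip{X}{X'}=0$ and $\|X\|^2=\|X'\|^2=1-a^2>0$. Since $t$ and $n$ are coprime, the $u_j$ are all distinct. So no two agents share an audience, and Lemma~\ref{lem_attain} gives $v_{n-1}<\vp$. \QED

\subsection*{Proof of Theorem~\ref{thm_cut}}

All implied constants depend only on $G$ and $R$. Under a public signal, the equilibrium is the conditional mean of $Q^{-1}\hat\theta$, so $v_1=\|Q^{-1}\hat\theta\|^2$. For any $\pi$, we have $Q^{-1}\hat\theta=\sigma+Q^{-1}e$ and $\ip{\sigma}{e}=0$. Therefore
\begin{equation}\label{gain}
v(\pi)-v_1=-2\ip{(Q^{-1}-I)\sigma}{e}-\|Q^{-1}e\|^2,\qquad Q^{-1}-I=\beta G+O(\beta^2).
\end{equation}
By \eqref{apriori}, $v(\pi)\ge v_1$ implies $\|e\|=O(|\beta|)$.

Fix a partition, and put
\[
h_i=(G\hat\theta)_i-\E\bigl[(G\hat\theta)_i\mid(\hat\theta_j)_{j\in C(i)}\bigr].
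\]
Then $\|h\|^2$ is the sum of conditional variances in the theorem. Consider any $\pi$ with these audiences and with $\|e\|=O(|\beta|)$. Then $\|\sigma-\hat\theta\|=O(|\beta|)$. For $j\in C(i)$, it follows that $\ip{\hat\theta_j}{e_i}=\ip{\hat\theta_j-\sigma_j}{e_i}=O(\beta^2)$. Since $(G\hat\theta)_i-h_i$ is a fixed linear combination of these $\hat\theta_j$, \eqref{gain} becomes
\begin{equation}\label{expand}
v(\pi)-v_1=-2\beta\ip{h}{e}-\|e\|^2+O(|\beta|^3)=\beta^2\|h\|^2-\|e+\beta h\|^2+O(|\beta|^3).
\end{equation}
This proves the upper bound.

For the lower bound, let $\tau=Q^{-1}(\hat\theta+\beta h)$, and send $(\tau_j)_{j\in C}$ to each audience $C$. The variance of this Gaussian signal converges to a nonsingular matrix. Its covariance with $h_i$ is $O(|\beta|)$ for $i\in C$. Hence $\|Ph\|=O(|\beta|)$. The difference $\delta=\sigma-\tau$ satisfies $P\delta=\delta$ and $PQ\delta=-\beta Ph$, so $q\|\delta\|\le|\beta|\,\|Ph\|=O(\beta^2)$. Thus $e+\beta h=-Q\delta$ has norm $O(\beta^2)$, and \eqref{expand} gives the matching value.

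If $R=I$, then $\|h_i\|^2$ is the number of neighbors of $i$ outside $C(i)$. So $\|h\|^2$ is twice the number of edges cut. Dividing by the case $k=n$ gives the stated limit. \QED

\end{document}
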